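\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\mathbf{Tr}}

\title{A One-Swap Proof of the Generalization Bound\\ for Bounded-Distortion Metric Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounded-distortion metric learning (BDML) fits a Mahalanobis metric whose condition number is capped. Liao, Shi, Ma, Zhu and Jia derived its generalization bound from a variance lemma of Bousquet and Elisseeff. We prove the bound from scratch, with a better constant, by exchanging one training sample with a test sample. The proof needs no auxiliary estimator and no analysis of pairs of samples, and Markov's inequality is its only probabilistic tool. We also give a short proof of a sharper form of their guarantee for Gaussian randomization.
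\end{abstract}

\section{Introduction}\label{sect:intro}

A learned metric is useful only if its behavior on the training set carries over to new data. Liao et al.~\cite{liao} proposed to control this through the distortion of the metric. Their main theorem \cite[Theorem~3]{liao} bounds the gap between true and empirical risk in terms of the distortion and of the stability of the learning algorithm. Nearly all the work in its proof is done by a quoted estimate for the second moment of the gap \cite[Lemma~9]{be}.

Existing proofs of such estimates expand the square of the gap and study the correlation between the losses at two training samples. This expansion can be avoided. If the loss is multiplied by the gap, the gap of the new loss is the square of the old gap, and the new loss is still stable. The usual one-line argument for the \emph{expected} gap therefore bounds the second moment. Centering the loss first gives a constant better than the one required.

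Section~\ref{sect:general} states the resulting theorem. Section~\ref{sect:pseudo} treats the other substantial result of \cite{liao}, its Theorem~2 on randomized rounding. There a single quadratic form controls all the orthogonality constraints at once. The remaining theorem of \cite{liao} is the standard guarantee for multiplicative weights, which we do not revisit. Complete proofs are in the appendix, and none relies on a cited result.

\section{Related Work}\label{sect:related}

Variance bounds from stability go back to Rogers and Wagner~\cite{rw}. For a loss in $[0,L]$, replace-one stability $\beta$ and $n$ samples, the lemma of Bousquet and Elisseeff~\cite{be} bounds the second moment of the gap by $L^2/(2n)+3L\beta$. It also applies under a weaker, averaged notion of stability. Feldman and Vondr\'ak~\cite{fv} obtained $16\beta^2+2L^2/n$ by passing to a leave-one-out estimator and bounding its cross terms. The shortest earlier argument we know is that of Bousquet, Klochkov and Zhivotovskiy~\cite[Lemma~7 and Section~5]{bkz}. It builds a conditionally centered proxy for each loss term, bounds the error of this replacement, and bounds the covariance of two proxies by resampling two coordinates. These later bounds are better than ours in the order of $\beta$, though as stated they do not give the coefficient $1/2$ of $L^2/n$ needed here. The optimal order of all moments was recently determined by longer arguments~\cite{nn1,nn2,dew}.

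Our ingredients are known. The exchange of a training and a test sample is the classical proof that the expected gap is at most $\beta$, and the sensitivity of the gap is the usual input to McDiarmid's inequality~\cite{be}. Inserting a function of the variable under study into an exchange identity is Stein's method of exchangeable pairs, as used for concentration by Chatterjee~\cite{chat}. The closest step in the stability literature is in~\cite[Section~3]{fv}, where the exchange is weighted by a private selection among many independent datasets. Our contribution is to weight the centered loss by the gap itself, on one dataset. We know of no earlier proof of the bound along these lines.

For randomized rounding, the lower tail in Lemma~\ref{lem:gauss} and the case distinction that proves it are due to Luo, Sidiropoulos, Tseng and Zhang~\cite[Lemma~1]{luo}. Comparing a quadratic form with its largest coordinate is already done in~\cite{liao}. The new step is the reduction of all orthogonality constraints to one form.

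\section{Bounded-Distortion Metric Learning}\label{sect:model}

We write $A\bullet B=\Tr(A^\top B)$, and $\kappa(M)=\lambda_{\max}/\lambda_{\min}$ for the condition number of a positive definite $d\times d$ matrix $M$. A sample $z$ specifies two points $x,x'\in\mathbb{R}^d$ of norm at most $\Gamma$, possibly with labels. A metric learning algorithm maps a dataset $D=(z_1,\dots,z_n)$ measurably to a matrix $M_D$ with
\[
M_D\succ0,\qquad \Tr(M_D)\le R,\qquad \kappa(M_D)\le K .
\]
These are the standing assumptions in the proof in~\cite{liao}. BDML is the algorithm that minimizes the average squared distance between target neighbors over such matrices, subject to margin constraints. Its objective and margins play no role in Section~\ref{sect:general}.

The loss is $\ell(D,z)=(x-x')^\top M_D(x-x')$. Since $\lambda_{\max}\le K\lambda_{\min}\le KR/d$ and $\|x-x'\|\le2\Gamma$,
\begin{equation}\label{eq:range}
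0\le\ell\le L:=\frac{4KR\Gamma^2}{d}.
\end{equation}

\section{Generalization Bound for BDML}\label{sect:general}

Let $z_1,\dots,z_n,z$ be i.i.d. The true risk, the empirical risk and the gap are
\[
\mathcal{R}(D)=\E_z\,\ell(D,z),\qquad
\mathcal{R}_{emp}(D)=\frac1n\sum_{i=1}^n\ell(D,z_i),\qquad
\Delta(D)=\mathcal{R}(D)-\mathcal{R}_{emp}(D).
\]

\begin{definition}
An algorithm has \emph{Uniform-Replace-One stability} $\beta$ if $\|\ell(D,\cdot)-\ell(D',\cdot)\|_\infty\le\beta$ whenever $D$ and $D'$ differ in one sample.
\end{definition}

\begin{theorem}\label{thm:main}
Let $0<\delta<1$. Every metric learning algorithm with Uniform-Replace-One stability $\beta$ satisfies $\E\Delta^2\le L^2/(2n)+2L\beta$. Hence, with probability at least $1-\delta$,
\begin{equation}\label{eq:general}
|\mathcal{R}(D)-\mathcal{R}_{emp}(D)|\le 2\Gamma\sqrt{\frac{KR}{d\delta}\left(\frac{2KR\Gamma^2}{nd}+2\beta\right)} .
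\end{equation}
For BDML, every dataset satisfies
\begin{equation}\label{eq:bdml}
|\mathcal{R}(D)-\mathcal{R}_{emp}(D)|\le\frac{2R\Gamma^2}{d}\sqrt{\frac{2K}{\delta}\left(\frac Kn+6K+6\right)} .
\end{equation}
\end{theorem}

\begin{remark}
Theorem~3 of~\cite{liao} consists of the one-sided forms of \eqref{eq:general}, with $3\beta$ in place of $2\beta$, and of \eqref{eq:bdml}, each with probability $1-\delta$. Both are contained in Theorem~\ref{thm:main}. Inequality \eqref{eq:bdml} turns out to be weaker than the range bound \eqref{eq:range}, so all the content is in \eqref{eq:general}.

The $n$ terms of the empirical risk come from i.i.d.\ samples, as they do in~\cite{liao} when the lemma of~\cite{be} is applied. Some such assumption is necessary for \eqref{eq:general}. If the empirical risk used nearest-neighbor pairs and the true risk used independent pairs, a constant algorithm would have $\beta=0$ and a gap that need not vanish. Inequality \eqref{eq:bdml} holds however the pairs are formed.
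\end{remark}

A different weight in the same exchange gives the sub-Gaussian bound of Feldman and Vondr\'ak~\cite[Theorem~1.2]{fv} with smaller constants. This is not needed for Theorem~\ref{thm:main}.

\begin{proposition}\label{pro:exp}
Under the same hypotheses, $\Delta\le\beta+\sqrt{(2L\beta+L^2/n)\ln(1/\delta)}$ with probability at least $1-\delta$.
\end{proposition}

\section{Pseudo-Metric \& Gaussian Randomization}\label{sect:pseudo}

To learn a pseudo-metric, Liao et al.\ relax the search for a $q\times d$ matrix with orthonormal rows, $q\le d$, to a semidefinite program. Its variable $\tilde Q\succeq0$ has order $qd$. It minimizes $\tilde G\bullet\tilde Q$ subject to
\[
\tilde X_{ij}\bullet\tilde Q\ge\mu\quad\big((i,j)\in\mathcal I\big),\qquad
A_{uv}\bullet\tilde Q=b_{uv}\quad(1\le u\le v\le q),
\]
where $\mu>0$ and $\tilde G,\tilde X_{ij}\succeq0$. Viewing $\xi\in\mathbb{R}^{qd}$ as a matrix with rows $\xi_1,\dots,\xi_q$, the equality constraints are given by
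\[
\xi^\top A_{uv}\xi=2\langle\xi_u,\xi_v\rangle,\quad b_{uv}=0\quad(u<v),\qquad
\xi^\top A_{uu}\xi=c\|\xi_u\|^2,\quad b_{uu}=2 .
\]
The definition printed in~\cite{liao} gives $c=1$, whereas orthonormality requires $c=2$. We allow both.

Let $\tilde Q$ be any feasible point, let $r$ be its rank, and draw $\xi\sim\mathcal N(0,\tilde Q)$. Put
\[
\nu=\min_{(i,j)\in\mathcal I}\xi^\top\tilde X_{ij}\xi,\qquad
\zeta=\max_{u\le v}|\xi^\top A_{uv}\xi-b_{uv}|,\qquad
p(\gamma)=\max\left\{\sqrt\gamma,\frac{2(r-1)\gamma}{\pi-2}\right\}.
\]

\begin{theorem}\label{thm:round}
Let $\gamma>0$, $\epsilon\ge0$ and $\omega\ge1$, and let $P$ be the probability that $\nu\ge\gamma\mu$, $\zeta\le\epsilon$ and $\xi^\top\tilde G\xi\le\omega\,\tilde G\bullet\tilde Q$ all hold. If $\epsilon\ge2$, then
\begin{equation}\label{eq:new}
P\ge1-|\mathcal I|\,p(\gamma)-re^{-\omega/2}-re^{-\epsilon/(4q)} .
\end{equation}
Consequently, for $d\ge2$ and all $\epsilon\ge0$, with $\tau^2=1+\frac\epsilon q\sqrt{2/(rd)}$ and $\tau\ge1$,
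\begin{equation}\label{eq:old}
P\ge1-|\mathcal I|\,p(\gamma)-re^{-(\omega-\sqrt{2\omega-1})/2}
-\frac{rq(q+1)}2\left[e^{-(\tau-1)^2/4}+e^{-\epsilon^2/(8rdq^2)}\right].
\end{equation}
\end{theorem}

\begin{remark}
Inequality \eqref{eq:old} is Theorem~2 of~\cite{liao}. We exclude only the scalar case $q=d=1$, where that statement is false. There $\zeta=2|g^2-1|$ with $g$ standard normal, so $\Pr(\zeta>\epsilon)=e^{-\epsilon/4+o(\epsilon)}$ as $\epsilon\to\infty$. Letting $\gamma\to0$ and $\omega\to\infty$ in \eqref{eq:old} would bound this by $e^{-\sqrt2\,\epsilon/4+o(\epsilon)}$.
\end{remark}

\section{Conclusions}

The generalization bound of BDML follows from one exchange of samples, applied to the loss weighted by its own gap. The distortion enters only through the range of the loss. The rounding guarantee follows from one- and two-dimensional Gaussian estimates, with no union bound over the orthogonality constraints.

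\section{Appendix}

\subsection{Proofs in Section \ref{sect:general}}

\textbf{Proof of Theorem \ref{thm:main}.}

\begin{proof}
Put $f=\ell-L/2$. Then $|f|\le L/2$, and replacing $\ell$ by $f$ changes neither the gap nor the stability. Let $D^i$ be $D$ with $z_i$ replaced by the test sample $z$. The pairs $(D,z)$ and $(D^i,z_i)$ have the same law. So for every bounded measurable weight $w$,
\begin{align}
\E[w(D)\Delta(D)]
&=\frac1n\sum_{i=1}^n\E\big[w(D)f(D,z)-w(D)f(D,z_i)\big]\nonumber\\
&=\frac1n\sum_{i=1}^n\E\big[w(D^i)f(D^i,z_i)-w(D)f(D,z_i)\big]\nonumber\\
&\le\frac1n\sum_{i=1}^n\E\Big[\tfrac L2\,|w(D^i)-w(D)|+\beta\,|w(D)|\Big],\label{eq:swap}
\end{align}
where the last line uses $a'b'-ab=(a'-a)b'+a(b'-b)$.

Take $w=\Delta$, so that $|w|\le L$. Passing from $D$ to $D^i$ moves the true risk by at most $\beta$, the $i$-th training loss by at most $L$, and each other training loss by at most $\beta$. Thus $|\Delta(D^i)-\Delta(D)|\le2\beta+L/n$, and \eqref{eq:swap} gives
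\[
\E\Delta^2\le\frac L2\Big(2\beta+\frac Ln\Big)+L\beta=\frac{L^2}{2n}+2L\beta .
\]
Markov's inequality for $\Delta^2$, with $L=4KR\Gamma^2/d$, yields \eqref{eq:general}.

Finally, the radicand in \eqref{eq:bdml} exceeds $4K^2$, so the right side exceeds $L\ge|\Delta|$.
\end{proof}

\noindent\textbf{Proof of Proposition \ref{pro:exp}.}

\begin{proof}
For $\theta\ge0$ take $w=e^{\theta\Delta}$ in \eqref{eq:swap}. Put $m(\theta)=\E e^{\theta\Delta}$ and $V=L(2\beta+L/n)$. Since $|e^a-e^b|\le|a-b|(e^a+e^b)/2$ and $D^i$ has the law of $D$, we get $m'(\theta)\le(\beta+V\theta/2)\,m(\theta)$. Hence $\ln m(\theta)\le\beta\theta+V\theta^2/4$. Markov's inequality with $\theta=2t/V$ gives $\Pr(\Delta>\beta+t)\le e^{-t^2/V}$. Take $t=\sqrt{V\ln(1/\delta)}$.
\end{proof}

\subsection{Proofs in Section \ref{sect:pseudo}}

\begin{lemma}\label{lem:gauss}
If $H\succeq0$ and $h=H\bullet\tilde Q$, then for all $t,\gamma>0$,
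\[
\Pr(\xi^\top H\xi>th)\le re^{-t/2},\qquad \Pr(\xi^\top H\xi<\gamma h)\le p(\gamma).
\]
\end{lemma}

\begin{proof}
If $h=0$, the form vanishes almost surely. Otherwise write $\tilde Q=UU^\top$, where $U$ has $r$ columns, and diagonalize $U^\top HU$. This shows that $\xi^\top H\xi/h$ has the law of $W=\sum_{k=1}^r\lambda_kg_k^2$, where the $g_k$ are independent standard normals, $\lambda_1\ge\dots\ge\lambda_r\ge0$ and $\sum_k\lambda_k=1$. The first bound follows from $W\le\max_kg_k^2$ and $\Pr(g_k^2>t)\le e^{-t/2}$.

If $\lambda_1\ge2/\pi$, then $W<\gamma$ forces $|g_1|<\sqrt{\pi\gamma/2}$. This has probability at most $\sqrt\gamma$, because the normal density is at most $1/\sqrt{2\pi}$. Otherwise $r\ge2$ and $\lambda_2\ge(1-2/\pi)/(r-1)$, so
\[
\Pr(W<\gamma)\le\Pr\big(g_1^2+g_2^2<\gamma/\lambda_2\big)=1-e^{-\gamma/(2\lambda_2)}\le\frac{\gamma}{2\lambda_2}\le\frac{2(r-1)\gamma}{\pi-2}.\qedhere
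\]
\end{proof}

\noindent\textbf{Proof of Theorem \ref{thm:round}.}

\begin{proof}
Let $H=\sum_uA_{uu}=cI$, so that $H\bullet\tilde Q=2q$. Each $\xi^\top A_{uu}\xi$ lies in $[0,\xi^\top H\xi]$, and $2|\langle\xi_u,\xi_v\rangle|\le\|\xi\|^2\le\xi^\top H\xi$ for $u<v$. Therefore
\[
\zeta\le\max\{2,\ \xi^\top H\xi\}.
\]
For $\epsilon\ge2$, Lemma~\ref{lem:gauss} with $t=\epsilon/(2q)$ gives $\Pr(\zeta>\epsilon)\le re^{-\epsilon/(4q)}$. The lemma also bounds the failure probability of the objective inequality by $re^{-\omega/2}$. Since $\tilde X_{ij}\bullet\tilde Q\ge\mu$, it bounds that of each margin inequality by $p(\gamma)$. Adding these proves \eqref{eq:new}.

If $d\ge2$, then $(\tau-1)^2\le\tau^2-1\le\epsilon/q$. For $\epsilon\ge2$, inequality \eqref{eq:old} therefore follows from \eqref{eq:new} term by term. For $\epsilon<2$, the bracket in \eqref{eq:old} is at least $e^{-1/2}+e^{-1/4}>1$, so the right side is negative.
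\end{proof}

\end{document}
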